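# Mesh Thresholds for Bregman Spatial Clustering with Finite-Variance Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya and Sang (2026) cluster spatially indexed objects by combining a Bregman loss with a spanning-tree prior on a $K\times K$ mesh. Under an exponential-moment condition they obtain contraction rates $n^{-1/2}\log^a n$ with $a>1/2$. We study the same posterior when the errors have only bounded conditional variance. Its behavior is then governed by the mean block occupancy $L=n/K^2$.

We consider i.i.d. location–response pairs, the five response geometries of that paper (with a log-determinant moment bound for matrices), and a suitable cluster penalty. As $K,L\to\infty$, we prove contraction at rate $K^{-1}+\exp(-cL^2)$ when the error law is constant within regions, and at rate $K^{-1}+\exp(-cL^{2/3})$ when it may vary with location. A two-region Euclidean example shows that neither exponent can be raised.

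In that example, consider all meshes with at most $n$ blocks, learning rates bounded away from zero, and Poisson prior parameters at most one. The best worst-case partition rate is exactly $n^{-1/2}\log^{1/4}n$ for the first error class. For the second it is $n^{-1/2}\log^{3/4}n$, up to a power of $\log\log n$. With the original mesh $L\asymp\log^{1+\alpha_b}n$ and location-dependent errors, the original rate survives if $\alpha_b>1/2$. If $\alpha_b<1/2$, there is a fixed law under which no polynomial rate holds.

*Keywords:* generalized Bayes, greedy lattice animals, heavy tails, posterior contraction, spanning-tree prior, spatial contiguity.

## 1 Introduction

Cutting a random spanning tree gives a convenient prior on contiguous partitions (Teixeira et al., 2019; Luo et al., 2021). Huang and Sang (2025) placed such a prior on a mesh and proved that it recovers a partition of the spatial domain in Gaussian regression. Huang, Peng and Sang (2026) developed a variant whose graph is learned from the data.

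Bhattacharyya and Sang (2026), henceforth BS, kept the mesh prior and replaced the likelihood by an exponentiated Bregman loss. This lets one treat compositions, counts, networks and matrices without a sampling model. With $L\asymp\log^{1+\alpha_b}n$ observations per block, they prove contraction at rate $n^{-1/2}\log^{\alpha_0+(1+\alpha_b)/2}n$ for any $\alpha_0,\alpha_b>0$.

The target of the BS posterior is a conditional mean, and their learning-rate calibration involves only a covariance. Their theory, however, needs exponential moments, which make all block averages accurate simultaneously. With only two moments, many block averages can be badly wrong, and the posterior must rely on contiguity. A cluster can absorb a misleading block only by building a corridor to it, at a loss of order $L$ per block of corridor. The question is whether some connected set of blocks gains more from the noise than it pays.

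We locate the occupancy at which this starts to happen. The table summarizes the results, under the assumptions of Section 3 and the tuning restrictions of Section 4. Entries in the second row are sharp up to powers of $\log\log n$.

| Finite-variance errors | Critical occupancy $L$ | Best worst-case rate |
|---|---|---|
| One law in each region | $\log^{1/2}n$ | $n^{-1/2}\log^{1/4}n$ |
| Law varying with location | $\log^{3/2}n$ | $n^{-1/2}\log^{3/4}n$ |

The first row improves the BS rate under a much weaker tail condition, and shows that a logarithm must remain. The second places a transition inside their own range of meshes, at $\alpha_b=1/2$. When $L$ is below the critical order, the worst-case error is $n^{-o(1)}$ rather than $n^{-1/2+o(1)}$.

The closest probabilistic work concerns greedy lattice animals, the connected lattice sets of largest random weight. Cox et al. (1993) and Martin (2002) gave sufficient conditions for this weight to grow linearly. Ganguly, Ginsburg and Nam (2024) showed that finite variance is not sufficient, and obtained the logarithmic exponent $3/4$ as a lower bound for inverse-square tails. Baslingker, Spivak and Virág (2026a,b) found the sharp criterion and the order of mean growth for i.i.d. weights.

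We claim no novelty for those growth exponents. We need an upper bound that allows different laws at different sites and holds simultaneously over positions and sizes, and we prove it directly. Our multiscale arguments use ideas familiar from Leighton and Shor (1989), Jones (1990), and Ganguly et al. (2024). The contributions here are the two-sided posterior bounds and a location-dependent construction that attains the exponent $3/4$, up to iterated logarithms, with bounded variance at every point. For the effect of heavy tails on least squares over general function classes, see Han and Wellner (2019) and Kuchibhotla and Patra (2022).

Section 2 recalls the model. Section 3 gives the contraction theorem, Section 4 gives the lower bounds, and Section 5 concludes. The main proofs are in the Supplementary Material that follows the references.

## 2 Methodology

**Data and loss.** We observe $(s_i,X_i)$, $i\le n$, where $s_i\in\mathcal D=[0,1]^2$ and the represented response $X_i$ lies in $\mathbb R^r$, with $r$ fixed. Let $\Phi$ be a strictly convex generator whose effective domain contains the responses. It is twice continuously differentiable on an open convex set $\mathcal U$. For $\mu\in\mathcal U$, put
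$$D_\Phi(x,\mu)=\Phi(x)-\Phi(\mu)-\langle\nabla\Phi(\mu),x-\mu\rangle .$$
The true regions are $\pi_0=\{D_{1,0},\dots,D_{k_0,0}\}$. The mean field $\mu_0(s)$ equals $\mu_{\ell,0}$ on $D_{\ell,0}$, and the errors are $\xi_i=X_i-\mu_0(s_i)$.

**Spatial partition prior.** Divide $\mathcal D$ into $K^2$ closed square blocks, and put $L=n/K^2$. Let $G_K$ be the graph joining blocks that share a side. Draw $k\in\{1,\dots,k_{\max}\}$ with $\Pr(k)\propto\lambda^k/k!$, where $k_{\max}$ is fixed. Then delete $k-1$ uniformly chosen edges from a uniform spanning tree of $G_K$. The components form a partition $\pi=\{D_1,\dots,D_k\}$, whose law is denoted by $\Pi_K$.

**Generalized posterior.** The representatives $\mu_1,\dots,\mu_k$ are independent with a fixed density $q_0$ that is positive and continuous on $\mathcal U$. This includes the conjugate priors of BS. Write $\mu_\pi(s)=\mu_j$ for $s\in D_j$, and define the excess loss
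$$\mathcal R(\pi,\mu)=\sum_{i=1}^n\big[D_\Phi\{X_i,\mu_\pi(s_i)\}-D_\Phi\{X_i,\mu_0(s_i)\}\big].$$
The subtracted terms do not involve $(\pi,\mu)$, so the BS posterior with learning rate $\tau$ is
$$\Pi_{\tau,n}(\pi,d\mu)=\mathcal Z^{-1}e^{-\tau\mathcal R(\pi,\mu)}\,\Pi_K(\pi)\prod_{j=1}^k q_0(\mu_j)\,d\mu_j ,$$
where $\mathcal Z$ is the normalizing constant.

**Partition errors.** As in BS, the domain error is
$$\epsilon=2-\sum_j\max_\ell|D_j\cap D_{\ell,0}|-\sum_\ell\max_j|D_j\cap D_{\ell,0}|.$$
The sampled-location error $\epsilon_n$ is obtained by replacing area with the empirical measure of the locations.

## 3 Posterior Contraction Theory

**Theoretical framework and assumptions.** The first two assumptions restate the spatial and geometric conditions of BS. The third replaces their exponential-moment condition.

**Assumption 1 (Spatial design).**

1. The location density satisfies $0<p_{\min}\le p_D\le p_{\max}<\infty$.
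2. The $k_0\le k_{\max}$ true regions are fixed closed sets of positive area that cover $\mathcal D$.
3. For all small $\nu$, the boundary $\mathcal B_0=\bigcup_{\ell\ne\ell'}(D_{\ell,0}\cap D_{\ell',0})$ can be covered by $C/\nu$ balls of radius $\nu$.
4. For some $c_\ell>0$, any $s,s'\in D_{\ell,0}$ are joined by a path in $D_{\ell,0}$ at distance at least $\min\{\operatorname{dist}(s,\mathcal B_0),\operatorname{dist}(s',\mathcal B_0),c_\ell\}$ from $\mathcal B_0$.

**Assumption 2 (Bregman geometry).** For some $\eta>0$, the centers $\mu_{\ell,0}$ are at least $3\eta$ apart, and the closed $2\eta$-neighborhood of their convex hull lies in $\mathcal U$. On this neighborhood, $hI\preceq\nabla^2\Phi\preceq\bar hI$ with $0<h\le\bar h<\infty$.

**Assumption 3 (Two moments).** The pairs $(s_i,X_i)$ are i.i.d., with $E(\xi_i\mid s_i)=0$ and $E(\|\xi_i\|^2\mid s_i)\le\sigma^2$. For a fixed constant $C_\Phi$, one of the following holds:

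- (a) $\Phi(x)\le C_\Phi(1+\|x\|^2)$ on the effective domain of $\Phi$;
- (b) $\Phi=-\log\det$ on positive-definite matrices, and $E(|\Phi(X_i)|\mid s_i)\le C_\Phi$.

Case (a) covers the Euclidean, distribution-valued, count and network geometries of BS. Case (b) covers their matrix geometry.

Fix the objects in Assumptions 1–2 and the constants in Assumption 3. Let $\mathcal P_{\rm het}$ be the class of all laws satisfying Assumption 3. Let $\mathcal P_{\rm hom}$ be the subclass in which the conditional error law is constant within each region. We attach the following quantities to the two classes.

| Class | $\theta$ | $\gamma=1/(2\theta)$ | $\psi(L)$ |
|---|---|---|---|
| $\mathcal P_{\rm hom}$ | $1/4$ | $2$ | $L^2$ |
| $\mathcal P_{\rm het}$ | $3/4$ | $2/3$ | $L^{2/3}\log(eL)$ |

**Connected-set control.** The next bound takes the place of simultaneous control of all block averages.

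**Proposition 1 (Weights of connected sets).** *Let $Y_B\ge0$ be independent weights on the blocks, with $EY_B^2\le1$. Take $\theta=3/4$ in general. Take $\theta=1/4$ if a single variable $Y$ with $EY^2\le1$ stochastically dominates every $Y_B$. There is a universal $C$ such that, for each $t\ge1$, with probability at least $1-C/t$,*
$$\sum_{B\in A}Y_B\le CN\{\log^\theta(eK^2/N)+t\}$$
*simultaneously for all $N\in[K,K^2]$ and all connected sets $A$ of at most $N$ blocks.*

**Partition, representative and field contraction.**

**Theorem 1 (Contraction under two moments).** *Let Assumptions 1–3 hold, and fix $\tau>0$ and either class. Suppose that*
$$K\to\infty,\qquad L\to\infty,\qquad K^2+n/K=o(\log\lambda^{-1}),\qquad\log\lambda^{-1}=o(n),$$
*with $\lambda<1$. There are constants $c_0,M>0$ with the following property. Put*
$$\rho=K^{-1}+\exp(-c_0L^\gamma).$$
*Consider the event that $k=k_0$ and, after relabeling, each of*
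$$\epsilon,\quad\epsilon_n,\quad\max_j\|\mu_j-\mu_{j,0}\|,\quad\int\|\mu_\pi-\mu_0\|^2p_D,\quad\int D_\Phi(\mu_0,\mu_\pi)\,p_D$$
*is at most $M\rho$. Its posterior probability tends to one in probability, uniformly over the class.*

The form of $\rho$ comes from a simple balance. Mislabeling a fraction $a$ of the blocks costs order $L$ per block. By Proposition 1, the noise repays at most order $\sqrt L\log^\theta(1/a)$ per block. The cost dominates when $\log(1/a)\le cL^\gamma$.

## 4 Lower Bounds

**The example.** Take $r=1$, $\Phi(x)=x^2/2$, $\mathcal U=\mathbb R$, uniform locations, $\sigma=1$ and $k_{\max}\ge2$. The triangle $\{x+y\le1\}$ has mean $1$, and the opposite triangle has mean $0$. The boundary bisects $K$ blocks, so every mesh partition satisfies
$$\epsilon\ge\sum_j\min_\ell|D_j\cap D_{\ell,0}|\ge\frac1{2K}.\tag{1}$$
Thus the first term of $\rho$ is necessary. The next theorem concerns the second.

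**Theorem 2 (Error forced by finite-variance noise).** *In the example, fix $\tau_0>0$ and either class. There are $c_1,C_1>0$ such that the following hold for every deterministic sequence of meshes with $L\ge1$.*

1. *If $\psi(L)\le c_1\log n$, there are laws $P_n$ in the class such that*
$$\sup_{\tau\ge\tau_0,\ 0<\lambda\le1}\Pi_{\tau,n}\big\{\min(\epsilon,\epsilon_n)\le e^{-C_1\psi(L)}\big\}\longrightarrow0\quad\text{in }P_n\text{-probability}.$$
2. *If $\psi(L)=o(\log n)$, there is one law in the class, not depending on $n$, and a subsequence along which the same convergence holds with $e^{-C_1\psi(L)}$ replaced by $n^{-\delta}$, for every $\delta>0$.*

The proof builds a cluster shaped like a comb. Its teeth bend slightly at many scales to pass through outliers. The extra length is quadratic in the bending angles, so it stays bounded while the gains from the different scales add up.

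Call a tuning *admissible* if $K$ is deterministic, $k_{\max}\le K^2\le n$, $\tau\ge\tau_0$ and $\lambda\le1$. The values of $\tau$ and $\lambda$ may depend on the data.

**Corollary 1 (Best rates and the original mesh).**

1. *Under Assumptions 1–3, some admissible tuning gives the rate $n^{-1/2}\log^{1/4}n$ uniformly over $\mathcal P_{\rm hom}$. In the example, there is $c>0$ such that, for every admissible tuning, the posterior probability of $\{\epsilon\le cn^{-1/2}\log^{1/4}n\}$ tends to zero in probability under some sequence of laws in $\mathcal P_{\rm hom}$.*
2. *The same statements hold for $\mathcal P_{\rm het}$, with upper rate $n^{-1/2}\log^{3/4}n$ and lower rate $n^{-1/2}(\log n/\log\log n)^{3/4}$.*
3. *Use the BS tuning: fixed $\tau$, $L\asymp\log^{1+\alpha_b}n$, and $\log\lambda^{-1}\asymp n\log^{-\alpha_p}n$ with $0<\alpha_p<\alpha_b$. Under Assumptions 1–3, the conclusion of Theorem 1 holds with $\rho=1/K$ over $\mathcal P_{\rm hom}$, and also over $\mathcal P_{\rm het}$ if $\alpha_b>1/2$. If $\alpha_b<1/2$, the example has a fixed law in $\mathcal P_{\rm het}$ under which neither $\epsilon$ nor $\epsilon_n$ contracts at any rate $n^{-\delta}$.*

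*Proof.* For the upper rates, apply Theorem 1 with $\log\lambda^{-1}=n/\log\log n$ and $L^\gamma$ asymptotic to a large multiple of $\log n$. Then $\rho\asymp1/K=\sqrt{L/n}$.

For the lower rates, put $c_2=\min\{c_1,1/(4C_1)\}$. Along those $n$ for which $\psi(L)\le c_2\log n$, Theorem 2 forces an error of at least $n^{-1/4}$. For the other $n$, insert the resulting lower bound on $L$ into (1).

For part 3, $L^2\gg\log n$ always holds, and $L^{2/3}\gg\log n$ holds if $\alpha_b>1/2$. If $\alpha_b<1/2$, then $L^{2/3}\log(eL)=o(\log n)$ and part 2 of Theorem 2 applies. $\square$

## 5 Conclusion

Under the assumptions above, contiguity allows the Bregman posterior to contract at nearly the root-$n$ rate with only two moments. It does so once blocks contain enough observations, and the required number depends on whether the error law varies within regions.

The lower bounds concern this posterior and make no claim about other procedures. They do not cover meshes with more than $n$ blocks or learning rates tending to zero. For location-dependent errors a factor $(\log\log n)^{3/4}$ separates our rates, and the case $\alpha_b=1/2$ is settled only when the constant in $L\asymp\log^{3/2}n$ is large.

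# Supplementary Material

Unnumbered positive constants $c,C$ may change from line to line.

## A Proof of Proposition 1

Identify the blocks with the points of $\{1,\dots,K\}^2$. All constants in this section are universal.

### A.1 Covering Lipschitz curves

Let $N\ge K$, and let $f:[0,1]\to[1,K]^2$ be $N$-Lipschitz. Write $f_j$ for its linear interpolant at the multiples of $2^{-j}$. Define
$$e_{-1}=1,\qquad e_p=\frac{\|f'_{p+1}-f'_p\|_{L^2}}N\quad(p\ge0),\qquad\beta_j=\sum_{p\ge-1}2^{-|p-j|/2}e_p .$$
The derivatives $f_j'$ form a dyadic martingale, so $\sum_{p\ge0}e_p^2\le1$. Young's convolution inequality gives
$$\sum_{j\ge0}\beta_j^2\le C.\tag{A.1}$$

**Lemma A.1 (Covering).** *For every $j\ge0$ and $u\ge1$, there is a family $\mathcal T(j,u)$ of at most $\exp(C2^j)$ subsets of $\mathbb Z^2$, each with at most $Cu(N+2^ju)$ points, with the following property. Whenever $f$ satisfies $N\beta_j\le2^ju$, one member contains every lattice point on $f$.*

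*Proof.* Let $c_{p,m}$ be the value of $f_{p+1}-f_p$ at the midpoint of the $m$th dyadic interval of length $2^{-p}$. Then
$$\sum_m\|c_{p,m}\|^2=2^{-p-2}N^2e_p^2.\tag{A.2}$$

*Coarse levels.* For $p<j$, round the coordinates of each $c_{p,m}$ toward zero to multiples of $u2^{p-j}$. The resulting $2^{p+1}$ integers have absolute sum at most
$$\frac{Ne_p}{u2^{p-j}}\le2^p\,2^{5(j-p)/2},$$
by (A.2) and $e_p\le2^{(j-p)/2}\beta_j$. At most $\{2e(R+1)\}^q$ vectors in $\mathbb Z^q$ have absolute sum at most $Rq$. Level $p$ therefore has at most $\exp\{C2^p(j-p)\}$ outcomes.

Round $f(0)$ and $f(1)$ to $u\mathbb Z^2$ as well. This has at most $\exp\{C(j+1)\}$ outcomes, since $K/u\le2^j/\beta_j\le2^{(3j+1)/2}$. Together these roundings specify one of at most $\exp(C2^j)$ polygons, uniformly within $3u$ of $f_j$.

*Fine levels.* Let $v_m$ be the supremum of $\|f-f_j\|$ on the $m$th interval of length $2^{-j}$. Then $v_m\le N2^{-j}$. At each level $p\ge j$, bound the largest coefficient in this interval by the Euclidean norm of all its coefficients. Cauchy–Schwarz and (A.2) give
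$$\sum_mv_m\le2^{j/2}\sum_{p\ge j}2^{-p/2}Ne_p\le N\beta_j\le2^ju.$$
The integers $r_m=\lceil v_m/u\rceil+3$ thus sum to at most $5\cdot2^j$, and they have at most $\exp(C2^j)$ joint outcomes.

The curve lies in the union of the $r_mu$-neighborhoods of the sides of the rounded polygon. Side lengths and radii are at most $N2^{-j}+6u$, and the radii are at least one. Hence the $m$th neighborhood contains at most $Cr_mu(N2^{-j}+u)$ lattice points. Summing over $m$ proves the lemma. $\square$

### A.2 Completion of the proof

A connected set $A$ is traversed by a lattice walk of fewer than $2|A|$ steps. After increasing $N$ by a factor of at most four, we may assume that $N=2^aK$ for an integer $a\ge0$ and that $A$ lies on an $N$-Lipschitz curve $f$. Put $I=\max\{0,\lfloor\log_2(K^2/N)\rfloor\}$. Then $N2^{-I}\ge2^a$.

*Thresholds.* In the general case put $y_i=2^i$. In the dominated case put $y_i=\inf\{y\ge0:P(Y>y)\le4^{-i}\}$, so that $\sum_i4^{-i}y_i^2\le\frac43EY^2$. In both cases $y_i\le2^i$ and $P(Y_B>y_i)\le4^{-i}$. With $w_i=2^{-i}y_i$, Hölder's inequality gives
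$$\Big(\sum_{i=1}^Iw_i^{4/3}\Big)^{3/4}\le CI^\theta.\tag{A.3}$$
Let $S_i=\{B:Y_B>y_i\}$.

*One scale for each threshold.* For $0\le i\le I$, let $j(i)$ be the least $j\ge0$ such that
$$2^{i+j}/N\ge\max(2^{-i},\beta_j^{1/2}),$$
and put $b_i=2^{i+j(i)}/N$. We claim that
$$\sum_{i=0}^Ib_i^4\le C.\tag{A.4}$$
If $j(i)=0$, then $b_i\le2^{i-I}$. Otherwise minimality gives $b_i<2^{1-i}$ or $b_i<2\beta_{j(i)-1}^{1/2}$. The first two cases contribute geometric sums. In the third case, fix the value $j$ of $j(i)$. The corresponding numbers $Nb_i$ are distinct powers of two, so their $b_i^4$ sum to at most $C\beta_{j-1}^2$. Now (A.1) proves (A.4). In particular, $b_i\le C_*$ for a universal $C_*$.

*Union bound.* For $i\le I$ and $j\ge0$ with $2^{-i}\le2^{i+j}/N\le C_*$, put $u_{ij}=2^j4^i/N\ge1$. Each $T\in\mathcal T(j,u_{ij})$ has at most $C2^j4^i$ points. Independence gives $E\exp|T\cap S_i|\le\exp(C2^j)$. Set
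$$z_i=tN2^{-I}2^{(I-i)/2}\ge t\,2^{a+(I-i)/2}.$$
For a sufficiently large $C'$, the probability that some $T$ in this family has $|T\cap S_i|>C'2^j+z_i$ is at most $\exp(-2^j-z_i)$. The sum of these probabilities over $a,i,j$ is at most $Ce^{-t}$. Also, $\sum_BY_B^2\le tK^2$ with probability at least $1-1/t$. We work on the event where all these bounds hold.

For $j=j(i)$ we have $2^ju_{ij}=b_i^2N\ge N\beta_j$. Lemma A.1 therefore gives
$$|A\cap S_i|\le C'b_iN2^{-i}+z_i.$$

*Summation.* Every weight satisfies
$$Y_B\le1+\sum_{i<I}y_{i+1}\mathbf 1\{B\in S_i\}+2^I\mathbf 1\{B\in S_I\}+2^{-I}Y_B^2 .$$
Summing over $A$ and using $2^{-I}K^2\le2N$, we obtain
$$\sum_{B\in A}Y_B\le CN\sum_{i<I}w_{i+1}b_i+CtN\le CN(I^\theta+t).$$
The last step is Hölder's inequality with (A.3) and (A.4). $\square$

## B Preliminaries for the proofs of Theorems 1 and 2

### B.1 Prior mass and spatial geometry

Let $\partial\pi$ be the set of mesh edges joining different clusters of $\pi$. The next proof uses the edge-deletion method of Procaccia and Tucker-Foltz (2022).

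**Lemma B.1 (Prior mass).** *A mesh partition with $k\le k_{\max}$ connected clusters satisfies*
$$\Pi_K(\pi)\ge\Pr(k)\,K^{-2(k-1)}\,4^{-|\partial\pi|}.$$

*Proof.* Choose a maximal $F\subseteq\partial\pi$ whose planar dual edges form a forest. Root each component of this forest, using the outer face when it belongs to that component. Delete the edges of $F$ from $G_K$ in order of distance from the roots.

Just before an edge is deleted, the square face at its dual endpoint farther from the root is intact. The edge therefore has effective resistance at most $3/4$. By Kirchhoff's formula, its deletion retains at least a quarter of the spanning trees.

By maximality, every remaining edge of $\partial\pi$ is a bridge of $G_K-F$. Hence each spanning tree of $G_K-F$ is connected within every cluster. It produces $\pi$ for one of the $\binom{K^2-1}{k-1}$ choices of deleted edges. $\square$

Call a block *pure* if it does not meet $\mathcal B_0$. A pure block lies in one true region, and adjacent pure blocks lie in the same one. At most $CK$ blocks are impure. For a partition with clusters labeled $1,\dots,k_0$, let $A(\pi)$ be the set of pure blocks whose label differs from that of their true region.

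**Lemma B.2 (Geometry).** *Under Assumption 1, the following hold for large $K$.*

1. *Some partition $\pi^\star$ with $k_0$ connected clusters has $|A(\pi^\star)|+|\partial\pi^\star|\le CK$.*
2. *For every labeled partition with $k_0$ connected clusters, $A(\pi)$ lies in a connected set of at most $|A(\pi)|+CK$ blocks.*

*Proof.* Part 1 is essentially Proposition 1 of Huang and Sang (2025). The blocks meeting $\{s\in D_{\ell,0}:\operatorname{dist}(s,\mathcal B_0)\ge2/K\}$ are pure. By Assumption 1, they form a nonempty connected set. Give them label $\ell$, and attach the remaining $O(K)$ blocks one at a time to an adjacent cluster. Only these remaining blocks can be mislabeled, and each edge of $\partial\pi^\star$ touches one of them.

For part 2, we first show that $\mathcal B_0$ has finitely many components. Fix $\ell$, and let $E$ be one of the at most $k_0-1$ components of $\bigcup_{\ell'\ne\ell}D_{\ell',0}$. Each such component meets $D_{\ell,0}$. Thus $E$ and the union of $D_{\ell,0}$ with the other components are two closed connected sets covering the square. By unicoherence of the square, their intersection $E\cap D_{\ell,0}$ is connected. These finitely many intersections make up $\mathcal B_0$.

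The closed blocks meeting a connected set form a connected subgraph. Adding finitely many paths of length at most $2K$ therefore joins all impure blocks into a connected set of size $O(K)$.

A path inside a cluster that starts in $A(\pi)$ stays in $A(\pi)$ until it reaches an impure block. So each block of $A(\pi)$ either connects through $A(\pi)$ to an impure block, or belongs to a cluster contained in $A(\pi)$. At most $k_0$ further paths join the latter clusters to the rest. $\square$

### B.2 Bregman bounds

The derivative of $t\mapsto D_\Phi(u,u+tv)$ is $t\langle v,\nabla^2\Phi(u+tv)v\rangle$, which is nonnegative for $t\ge0$. Hence, if $u$ is within $\eta$ of a true center,
$$D_\Phi(u,\mu)\ge\tfrac h2\min(\|u-\mu\|,\eta)^2\qquad(\mu\in\mathcal U).\tag{B.1}$$
Also, $D_\Phi(u,\mu)\le\frac{\bar h}2\|u-\mu\|^2$ on the neighborhood in Assumption 2.

**Lemma B.3 (Bregman risk of an average).** *Condition on the locations, and let $\bar X$ be the average of $m$ given responses from region $\ell$. Then $ED_\Phi(\bar X,\mu_{\ell,0})\le C/m$.*

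*Proof.* On the effective domain,
$$D_\Phi(x,\mu_{\ell,0})\le C\|x-\mu_{\ell,0}\|^2+\Phi(x)_+\mathbf 1\{\|x-\mu_{\ell,0}\|>\eta\}.$$
Under Assumption 3(a), the second term is at most a multiple of the first, and the variance bound finishes the proof.

Under 3(b), the case $m=1$ is immediate. Otherwise split the responses into two groups of size at least $m/3$, with averages $\bar X'$ and $\bar X''$. Since $\bar X\succeq\bar X'/3$ and $\bar X\succeq\bar X''/3$,
$$\Phi(\bar X)_+\le C+\min\{\Phi(\bar X')_+,\Phi(\bar X'')_+\}\le C'+\Phi(\bar X')_+\mathbf 1\{\|\bar X''-\mu_{\ell,0}\|>\eta\}.$$
Convexity gives $E\Phi(\bar X')_+\le C_\Phi$. Independence of the groups, with Chebyshev's inequality for $\bar X$ and $\bar X''$, now gives the claim. $\square$

## C Proof of Theorem 1

### C.1 A high-probability event

A *cell* $(B,\ell)$ is the set of observations in block $B$ and region $\ell$. For a nonempty cell, write $m_{B\ell}$ for its size, $\bar X_{B\ell}$ for its average and $R_{B\ell}$ for its error sum. For a pure block, write $m_B$ and $R_B$, both zero if the block is empty.

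Choose $t\to\infty$ so slowly that $t=o(\sqrt L)$ and $tK^2=o(\log\lambda^{-1})$. By binomial concentration, Markov's inequality and Lemma B.3, the following hold with probability tending to one, uniformly over the class.

- **(E1)** Every region has at least $cn$ observations, and $\sum_\ell\|\sum_BR_{B\ell}\|\le t\sqrt n$.
- **(E2)** Both $\sum m_{B\ell}D_\Phi(\bar X_{B\ell},\mu_{\ell,0})$ and $\sum m_{B\ell}\|\bar X_{B\ell}-\mu_{\ell,0}\|^2$ are at most $tK^2$.
- **(E3)** The sum of $m_{B\ell}+\|R_{B\ell}\|$ over cells whose block is impure or in $A(\pi^\star)$ is at most $CKL$.

Put $c_*=p_{\min}/2$. We claim that, for any fixed $\delta>0$, a sufficiently small $c_0$ also gives the following with probability tending to one.

- **(E4)** Every labeled partition with $k_0$ connected clusters satisfies
$$\sum_{B\in A(\pi)}\{\|R_B\|+(c_*L-m_B)_+\}\le\delta\{L|A(\pi)|+n\rho\}.$$

To prove this, extend the sample to an infinite i.i.d. sequence. Let $n^-$ and $n^+$ be independent Poisson variables with means $n/2$ and $2n$. Then $n^-\le n\le n^+$ with probability tending to one. Let $\nu_B^\pm$ count the first $n^\pm$ observations that fall in $B$. For each sign, these counts are independent Poisson variables.

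For pure $B$, let $Y_B$ be the largest norm of a partial sum of the first $\nu_B^+$ errors in $B$. Put $Y_B=0$ for impure $B$. These variables are independent, and Doob's inequality gives $EY_B^2\le8\sigma^2p_{\max}L$. For pure $B$ we have $\|R_B\|\le Y_B$ when $n\le n^+$.

In $\mathcal P_{\rm hom}$, each $Y_B$ is stochastically dominated by the corresponding maximum for a Poisson$(2p_{\max}L)$ number of errors from its region. The sum of these $k_0$ maxima is a common dominating variable with second moment $O(L)$.

Similarly, $(c_*L-m_B)_+\le(c_*L-\nu_B^-)_+$ when $n^-\le n$. The latter variables are independent and stochastically dominated by $\{c_*L-\operatorname{Poisson}(c_*L)\}_+$, whose second moment is at most $c_*L$.

Apply Proposition 1 to both arrays, divided by $C\sqrt L$. Use the connected set from Lemma B.2 and $N=\min\{K^2,|A(\pi)|+CK^2\rho\}$. Since $N\ge K^2e^{-c_0L^\gamma}$ and $\gamma\theta=1/2$, we have $\log^\theta(eK^2/N)\le1+c_0^\theta\sqrt L$. The sum in (E4) is therefore at most
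$$C\big(c_0^\theta+t/\sqrt L\big)\{L|A(\pi)|+n\rho\},$$
where $C$ does not depend on $c_0$. This proves the claim. We now work on (E1)–(E4).

### C.2 Local loss bounds and the normalizing constant

Suppose that $k=k_0$ and $\Delta=\max_j\|\mu_j-\mu_{j,0}\|\le\eta$. Let $z_i$ and $\ell_i$ be the assigned and true labels of observation $i$. Write $n(\pi)=\#\{i:z_i\ne\ell_i\}$, and let $S(\pi)$ be the sum of $\|R_{B\ell}\|$ over mislabeled cells. Direct expansion gives
$$\mathcal R=\sum_iD_\Phi(\mu_{\ell_i,0},\mu_{z_i})-\sum_i\langle\xi_i,\nabla\Phi(\mu_{z_i})-\nabla\Phi(\mu_{\ell_i,0})\rangle .$$

A mislabeled observation has $\|\mu_{z_i}-\mu_{\ell_i,0}\|\ge2\eta$. By (B.1) and (E1), the first sum lies between two positive multiples of $n\Delta^2+n(\pi)$. Adding and subtracting $\nabla\Phi(\mu_{\ell_i})$ bounds the absolute value of the second sum by $C\{\Delta t\sqrt n+S(\pi)\}$. Consequently,
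$$c\,n(\pi)-CS(\pi)-Ct^2\le\mathcal R\le C\{n\Delta^2+n(\pi)+S(\pi)+t^2\}.\tag{C.1}$$

For $\pi=\pi^\star$ and $\Delta\le n^{-1/2}$, (E3) gives $\mathcal R\le CKL$. These representatives have prior probability at least $cn^{-rk_0/2}$. Lemmas B.1–B.2 and $KL=n/K\ge\sqrt n$ yield
$$\mathcal Z\ge\Pr(k_0)e^{-Cn/K}.\tag{C.2}$$

### C.3 The number of clusters

The difference $D_\Phi(x,\mu)-D_\Phi(x,\mu')$ is affine in $x$. Hence, for every $(\pi,\mu)$,
$$\mathcal R=\sum_{B,\ell}m_{B\ell}\big[D_\Phi\{\bar X_{B\ell},\mu_\pi(B)\}-D_\Phi(\bar X_{B\ell},\mu_{\ell,0})\big]\ge-tK^2.\tag{C.3}$$
By (C.2), the posterior probability of $k>k_0$ is at most $C\lambda\exp(\tau tK^2+Cn/K)$, which tends to zero.

Next suppose that no representative is within $\eta$ of some $\mu_{\ell,0}$. By (E2), all but $o(n)$ observations of region $\ell$ lie in cells with $\|\bar X_{B\ell}-\mu_{\ell,0}\|\le\eta/2$. For those cells, (B.1) bounds the first divergence in (C.3) below by $h\eta^2/8$. Thus $\mathcal R\ge cn$. Since $\mathcal Z\ge e^{-o(n)}$, this event also has vanishing posterior probability.

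The centers are $3\eta$ apart. Outside the two excluded events we therefore have $k=k_0$ and, after relabeling, $\Delta\le\eta$.

### C.4 Completion of the proof

Take $\delta\le c_*/2$. Since $n(\pi)\ge\sum_{B\in A(\pi)}m_B$, (E4) and then (E3) give
$$L|A(\pi)|\le\frac2{c_*}n(\pi)+n\rho,\qquad S(\pi)\le C\delta\,n(\pi)+Cn\rho.\tag{C.4}$$
Fix $\delta$ small enough that (C.1) becomes $\mathcal R\ge c\,n(\pi)-Cn\rho$. This fixes $c_0$. By (C.2), for large $M'$ the remaining pairs $(\pi,\mu)$ with $n(\pi)>M'n\rho$ have posterior mass at most $e^{-n\rho}$.

If $n(\pi)\le M'n\rho$, then (C.4) bounds the mislabeled area by $\{|A(\pi)|+CK\}/K^2\le C\rho$. Hence $\epsilon+\epsilon_n\le C\rho$. Each cluster has $n_j\ge cn$ observations, and its average satisfies
$$\|\bar X_j-\mu_{j,0}\|\le\frac Cn\{n(\pi)+S(\pi)+t\sqrt n\}\le C\rho,$$
because $t\sqrt n\le\sqrt{nL}=n/K$.

Given such a partition, $\mu_j$ has density proportional to $\exp\{-\tau n_jD_\Phi(\bar X_j,\mu)\}q_0(\mu)$. Its normalizing integral is at least $cn^{-r/2}$. By (B.1), the probability that $\|\mu_j-\bar X_j\|>\rho$ is at most $Ce^{-cn\rho^2}+Cn^{r/2}e^{-cn}$. This tends to zero since $n\rho^2\ge L$.

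Finally, both field integrands are $O(\rho^2)$ on the correctly labeled set. They are bounded on its complement, which has area $O(\rho)$. $\square$

## D Proof of Theorem 2

Rescale the domain to $[0,K]^2$, so that blocks are unit squares. A large constant $C_2=C_2(\tau_0)$ will be fixed in Section D.3. Unnumbered constants in Sections D.1–D.3 do not depend on it.

### D.1 The error laws

Let $J$ be a large multiple of four. Put $b=4$ for $\mathcal P_{\rm hom}$ and $b=J^6$ for $\mathcal P_{\rm het}$. For $1\le j\le J$, define
$$\beta=J^{-1/2},\qquad d_j=Jb^{J-j},\qquad p_j=\frac1{L\beta d_j^2},\qquad a_j=\sqrt L\,J^{\theta-1}d_j ,$$
and write $d=d_1$. Here $d_j$ is a length scale, and $a_j$ and $p_j$ are the size and probability of an outlier at that scale. Note that $\sum_jp_j\le2J^{-3/2}$.

We next specify the set $T_j$ where outliers of size $a_j$ may occur. For $\mathcal P_{\rm hom}$, every $T_j$ is the whole plane.

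For $\mathcal P_{\rm het}$, consider all segments with endpoints in $(d_j/J)\mathbb Z^2$, horizontal extent in $(0,d_j]$, and absolute slope at most $8\sqrt J$. For $j<J$, let $E_j$ be the set of points within vertical distance $2d_{j+1}$ of such a segment. Put $E_J=\varnothing$ and
$$T_j=(E_1\cap\dots\cap E_{j-1})\setminus E_j.$$
These deterministic sets partition the plane.

Let $Q_s$ put mass $p_j$ at $a_j$ for each $j$ with $s\in T_j$, and its remaining mass at zero. We have $p_ja_j^2=1/J$ in the first construction and $p_ja_j^2=1$ in the second. In both, $Q_s$ has second moment one.

**Proposition D.1.** *In the example, let $\xi_i=Z_i-E(Z_i\mid s_i)$, where $Z_i\ge0$ and $E(Z_i^2\mid s_i)\le1$. Suppose that the conditional law of $Z_i$ is at least $\omega Q_{s_i}$ as a measure, for some $\omega\in(0,1]$. Allow the law and the parameters to depend on $n$, subject to*
$$L\ge1,\qquad\omega J^\theta\ge C_2\sqrt L,\qquad d\le n^{1/40},\qquad P\big(\max_{i\le n}Z_i\le d^2\big)\to1.$$
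*Then*
$$\sup_{\tau\ge\tau_0,\ 0<\lambda\le1}\Pi_{\tau,n}\{\min(\epsilon,\epsilon_n)\le d^{-10}\}\to0\quad\text{in probability}.$$

The hypotheses imply $L\le d^2$, $\omega\ge1/d$ and $K/d\to\infty$. Increasing $C_2$ makes $J$ as large as needed. With probability tending to one, all $|\xi_i|\le d^2$. The next two sections prove the proposition.

### D.2 A contiguous partition with very small loss

Choose an interval $[x_0,x_0+W]\subset[0.6K,0.9K]$ with endpoints in $d\mathbb Z$ and $W\ge K/4$. We construct one curve over this interval for each height $y_0\in8d\mathbb Z\cap[0.6K,0.9K]$. The number of curves is $H\asymp K/d$, so
$$LHW\asymp n/d.\tag{D.1}$$

Use only the first $n^-$ observations, with $n^-$ as in Section C.1. For different $j$, the locations with $Z_i=a_j$ form independent Poisson processes. The $j$th has intensity at least $\omega Lp_j/2$ on $T_j$.

**Bending the curves.** Start from $g_0\equiv y_0$. At step $j$, divide $[x_0,x_0+W]$ into intervals of length $d_j$. Call an interval *active* if its interior contains no peak of a tent added at an earlier step. On an active interval $g_{j-1}$ is affine. Its *search box* is
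$$\{(x,y):x\text{ lies in the middle half of the interval},\ |y-g_{j-1}(x)|\le\beta d_j\},$$
which has area $\beta d_j^2$.

If the box contains a point of the $j$th process, select the leftmost such point $(x^*,y^*)$. Add to $g_{j-1}$ the tent function supported on the interval, with peak at $x^*$ and signed height $y^*-g_{j-1}(x^*)$. For $\mathcal P_{\rm hom}$, doing this on all active intervals defines $g_j$.

For $\mathcal P_{\rm het}$, make two adjustments. First move each new tent's peak to the nearest multiple of $d_j/J$, keeping its height. It stays in the middle half because $4$ divides $J$. Then round the values of the resulting function, at the new peaks and at all interval endpoints, to the nearest multiples of $d_j/J$. Linear interpolation defines $g_j$. The rounding changes values by at most $d_j/(2J)$ and slopes by at most $4/J$.

**Length.** Tents have absolute slope at most $4\beta$. Their derivatives integrate to zero on intervals where $g'_{j-1}$ is constant. In the $L^2$ norm normalized by $W$, orthogonality gives
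$$\|g_j'\|\le(\|g_{j-1}'\|^2+16/J)^{1/2}+4/J.$$
By induction, $\|g'_j\|\le4\sqrt{j/J}+4j/J$. The graph of $g_J$ therefore has length at most $9W$. We also have
$$|g_j-g_{j-1}|\le d_j,\qquad|g_j'|\le8\sqrt J.\tag{D.2}$$
All curves and boxes associated with $y_0$ stay in the band $|y-y_0|\le2d$.

For $\mathcal P_{\rm hom}$, later tents vanish at earlier peaks, so $g_J$ passes through every selected point. For $\mathcal P_{\rm het}$, a point selected at step $j$ is within vertical distance $d_j/J$ of $g_j$. By (D.2), it is within $2d_j/J$ of $g_J$. Join it to $g_J$ by a vertical segment. These segments have total length at most $\sum_j(W/d_j)(2d_j/J)=2W$ per curve.

**Collected weight.** At least two thirds of the intervals are active at every step, since each curve has at most $\sum_{i<j}W/d_i\le W/(3d_j)$ earlier peaks.

We claim that $T_j$ covers at least half of every search box at step $j$. Only $\mathcal P_{\rm het}$ needs an argument. For $1\le i<j$, the graph of $g_i$ consists of segments of the kind used to define $E_i$. By (D.2), the box lies within vertical distance $2d_{i+1}$ of that graph, so it lies in $E_i$.

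It remains to bound the part covered by $E_j$ when $j<J$. Fix a vertical section of the box, which has length $2\beta d_j$. Any defining segment of $E_j$ that comes within vertical distance $2d_{j+1}$ of this section has its endpoints among $CJ^{5/2}$ points of $(d_j/J)\mathbb Z^2$. There are at most $CJ^5$ such segments. Together they account for length at most
$$CJ^5\cdot4d_{j+1}=4Cd_j/J\le\beta d_j,$$
once $J$ is large. This proves the claim.

Given the earlier steps, the boxes at step $j$ are disjoint. Each independently yields a selected point with probability at least $1-e^{-\omega/4}\ge\omega/5$. By Chernoff's inequality, every step $j$ selects at least $\omega HW/(10d_j)$ points, except with total probability at most $J\exp(-c\omega HW/d)\le d\exp(-cn/d^5)\to0$. The selected points then satisfy
$$\sum_{\text{selected}}Z_i\ge\frac{\omega\sqrt L\,J^\theta HW}{10}\ge\frac{C_2LHW}{10}.\tag{D.3}$$

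**The partition.** A *tooth* consists of the segment $[0,x_0]\times\{y_0\}$, the graph of $g_J$, and its vertical segments. It is connected and has length $O(W)$, so it meets $O(W)$ blocks. Let $V_1$ consist of the blocks that meet a tooth or whose interior meets the lower triangle $\{x+y\le K\}$. Let $V_2$ be its complement.

The set $V_1$ is connected, since each tooth starts in the lower triangle. To see that $V_2$ is connected, note that a tooth occupies a single interval of blocks in each column it meets. Different teeth are separated by rows that meet no tooth.

From a block of $V_2$ within a tooth's band, move right, if necessary, to the column ending at $x_0$. Then move vertically away from the tooth until a row with no tooth is reached. From any block of $V_2$ in such a row, move right to the last column. All these moves stay in $V_2$, and the part of the last column in $V_2$ is connected. Thus $\pi^\dagger=\{V_1,V_2\}$ is contiguous, and $|\partial\pi^\dagger|\le CHW$.

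**Its loss.** The observations of the upper triangle that are assigned to $V_1$ lie in blocks meeting a tooth or the diagonal. These blocks form a connected set of size at most $N=\lceil CHW\rceil$. There are at most $K^216^N$ such sets, by traversal. Each holds more than $10LN$ observations with probability at most $e^{-8LN}$. Since $L\ge1$, with probability tending to one none of them does.

For the representatives $(1,0)$, each of these observations contributes $\frac12-\xi_i\le\frac32-Z_i$ to $\mathcal R$. All other observations contribute zero. By (D.1) and (D.3), for large $C_2$,
$$\mathcal R\{\pi^\dagger,(1,0)\}\le(C-C_2/10)LHW\le-cC_2\,n/d .$$
Moving each representative by at most $n^{-2}$ changes $\mathcal R$ by at most one for large $n$. This neighborhood has prior probability at least $cn^{-4}$. Lemma B.1 and $HW\le Cn/d$ give
$$\mathcal Z\ge\Pr(2)\exp\{(c\tau C_2-C)\,n/d\}.\tag{D.4}$$
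The event on which this holds does not depend on $\tau$ or $\lambda$.

### D.3 Accurate partitions cannot compete

With probability tending to one, each triangle has at least $n/3$ observations and an error sum of absolute value at most $n^{3/4}$. Also, the block counts satisfy $\sum_Bm_B^2\le7nL$. The last bound follows from $m_B\le\nu_B^+$ and Chebyshev's inequality, since the $\nu_B^+$ are independent Poisson$(2L)$ variables.

Suppose that $\min(\epsilon,\epsilon_n)\le d^{-10}$. We claim that each triangle has all but $Cnd^{-5}$ of its observations in one cluster. This is immediate if $\epsilon_n\le d^{-10}$.

If $\epsilon\le d^{-10}$, some cluster misses at most $d^{-10}K^2$ of the triangle's rescaled area. A block meets the triangle in area $0$, $1/2$ or $1$. So, almost surely, the missed observations lie in at most $2d^{-10}K^2$ blocks. By Cauchy–Schwarz, they number at most $(2d^{-10}K^2\cdot7nL)^{1/2}\le Cnd^{-5}$, proving the claim.

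Let $F$ be a nonempty set consisting of the observations in one cluster and one triangle. Whatever the representative, $F$ contributes at least
$$-\frac1{2|F|}\Big(\sum_{i\in F}\xi_i\Big)^2$$
to $\mathcal R$. Each triangle's main piece has $|F|\ge n/4$ and absolute error sum at most $n^{3/4}+Cnd^{-3}$. The other pieces together contain at most $Cnd^{-5}$ observations, each with $|\xi_i|\le d^2$. Therefore
$$\mathcal R(\pi,\mu)\ge-Cn/d\qquad\text{for all }\mu .$$

Every such partition has $k\ge2$, and $\Pr(k\ge2)\le2\Pr(2)$ when $\lambda\le1$. By (D.4), their total posterior probability is at most
$$2\exp\big[-\{\tau(cC_2-C)-C\}\,n/d\big].$$
Choose $C_2$ so that the expression in braces is at least one for all $\tau\ge\tau_0$. This proves Proposition D.1. $\square$

### D.4 Completion of the proof

For part 1, take $\omega=1$ and $Z\mid s\sim Q_s$. Let $J$ be the least multiple of four with $J^\theta\ge C_2\sqrt L$. Then $J\asymp L^\gamma$ and $\log d\le C\psi(L)$. Moreover, $Z\le a_1\le\sqrt J\,d\le d^2$. For small $c_1$ we have $d\le n^{1/40}$, so Proposition D.1 gives the result.

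For part 2, put $n_0=1$ and choose $n_1<n_2<\cdots$ inductively. At stage $m$, for a candidate sample size $n$, let $J$ be the least multiple of four satisfying
$$J\ge n_{m-1},\qquad2^{-m}J^\theta\ge C_2\sqrt L.$$
With $m$ and $n_{m-1}$ fixed, $\log d=O\{\psi(L)\}=o(\log n)$. We can therefore choose $n_m>n_{m-1}$ so that the corresponding $d^{(m)}$ is at most $n_m^{1/(40m)}$.

Let $Q_s^{(m)}$ be the resulting kernel, expressed on the unit square. Define a single law by
$$Z\mid s\sim\sum_{m\ge1}2^{-m}Q^{(m)}_s,\qquad\xi=Z-E(Z\mid s).$$
Its conditional variance is at most one. In the construction for $\mathcal P_{\rm hom}$, it does not depend on $s$.

Consider a sample of size $n_m$. Values from the first $m$ components are at most $(d^{(m)})^2$. Every later component has $J\ge n_m$, so the probability that one of them supplies a nonzero value is at most $n_m\cdot2n_m^{-3/2}\to0$.

Proposition D.1 thus applies along $n_m$ with $\omega=2^{-m}$. Its threshold satisfies $(d^{(m)})^{-10}\ge n_m^{-1/(4m)}$, which eventually exceeds $n_m^{-\delta}$ for every $\delta>0$. $\square$
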